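# Schrödinger Bridges Stabilize the Unadjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the unadjusted Langevin kernel with step size $h$ for a target $\pi$ on $\mathbb R^d$, and replace it by the $\pi$-invariant kernel closest to it in Kullback–Leibler divergence. The sequential Schrödinger bridge sampler makes this correction in place of a Metropolis–Hastings step. For light tails or large $h$, the unadjusted chain explodes and its Metropolis adjustment sticks. We show that the Schrödinger adjustment does neither. For every log-concave target for which it is defined, it reaches total variation error $\varepsilon$ from an $M$-warm start in $O\{(1+\sigma^2/h)^4d^{11}\log^{12}(M/\varepsilon)\}$ steps, where $\sigma^2$ is the largest eigenvalue of the covariance. The bound involves no smoothness constant and extends to $h=\infty$, where the chain is affine invariant. It fails for drifts growing like a higher power of the score, and no uniform one-step $L^2$ contraction underlies it. For a class of smooth, possibly non-convex potentials that includes quartic ones, we also obtain a spectral gap at every step size.

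**Keywords:** Entropic optimal transport; Langevin algorithm; log-concave distribution; mixing time; Schrödinger bridge; sequential Monte Carlo samplers.

## 1 Introduction

### 1.1 Outline and literature review

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. The unadjusted Langevin algorithm (ULA) uses the kernel

$$Q_h(x,\cdot)=\mathcal N\big(x-\tfrac h2\nabla U(x),\,hI\big),$$

which does not preserve $\pi$. The usual remedy is the Metropolis-adjusted Langevin algorithm (MALA). Both are fragile: for $U(x)=x^4$ and any $h>0$, ULA is transient and MALA is not geometrically ergodic (Roberts and Tweedie, 1996). The spectral gap of MALA can also decay exponentially as the step size outgrows the scale of the target. Known repairs change the proposal, for instance by taming the drift (Brosse et al., 2019) or by using the Barker proposal (Livingstone and Zanella, 2022).

The sequential Schrödinger bridge (SSB) sampler of Bernton et al. (2019) keeps the proposal and changes the correction. It twists each ULA kernel as little as possible, in Kullback–Leibler (KL) divergence, so that it maps one intermediate target exactly to the next. Those authors list the absence of a Metropolis–Hastings step as a limitation, and argue that it matters little when $h$ is small. We ask whether the bridge inherits the instability of its reference. Invariance does not settle this, since a chain that jumps forever between $x$ and $-x$ preserves any symmetric target.

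Bridges with equal marginals have been studied for other references and other purposes. With a Brownian reference and small $h$, they approximate the Langevin diffusion (Agarwal et al., 2024; Mulcahy and Pal, 2026). Gottwald et al. (2025) build a stable sampler from a bridge on a finite data set. The closest results are the contraction estimates behind the convergence of iterative proportional fitting (Chiarini et al., 2024; Chizat et al., 2024; Del Moral and Jasra, 2026), whose constants depend on the regularity of the transport cost.

For a ULA reference the cost contains $\nabla U$, and we will see that the one-step $L^2$ contraction degenerates over log-concave targets. Our main result therefore uses an argument over many steps. We are not aware of an earlier mixing bound for this chain.

The remainder of Section 1 states the main result. Section 2 treats smooth potentials and gives examples. Section 3 covers sequences of log-concave marginals, as in the SSB sampler. Section 4 makes connections with other problems, and Section 5 discusses limitations. Proofs are in Appendix A.

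### 1.2 Notation

We write $\mu(f)=\int f\,d\mu$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. A probability measure $\rho$ is *$M$-warm* for $\pi$ if $\rho\le M\pi$. A measure is *isotropic* if it has mean zero and identity covariance. For a $\pi$-invariant kernel $K$, $\|K\|$ is its norm on the mean-zero functions of $L^2(\pi)$. The letter $C$ denotes a universal constant whose value may change.

### 1.3 Problem formulation and main result

Assume that $\pi(|\nabla U|^2)<\infty$. For log-concave $\pi$, this is exactly the condition under which the Schrödinger bridge problem

$$S_h=\operatorname*{argmin}_{\gamma\in\mathcal C(\pi,\pi)}\mathrm{KL}\big(\gamma\,\big|\,\pi(dx)Q_h(x,dy)\big)$$

has a finite value, where $\mathcal C(\mu,\nu)$ is the set of couplings. Write $S_h(dx,dy)=\pi(dx)K_h(x,dy)$. We call $K_h$ the *Schrödinger-adjusted Langevin kernel*. It is the exact SSB kernel when two consecutive targets equal $\pi$. Section 2.1 also defines it for $h=\infty$.

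**Theorem 1.1.** *Let $U:\mathbb R^d\to\mathbb R$ be convex, with $\pi(|\nabla U|^2)<\infty$, and let $\sigma^2$ be the largest eigenvalue of the covariance of $\pi$. For every $h\in(0,\infty]$, every $M$-warm $\rho$ and every $\varepsilon\in(0,1/4]$,*

$$\|\rho K_h^n-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all}\quad n\ge C\Big(1+\frac{\sigma^2}{h}\Big)^4d^{11}\log^{12}\frac M\varepsilon .$$

The value of $\pi(|\nabla U|^2)$ does not enter the bound. Once $h\ge\sigma^2$, the bound is the same for all log-concave targets in a given dimension. No bound polynomial in $\log M$ holds for MALA at any fixed step size, even for $U(x)=x^4$ (Section 4.1).

### 1.4 Outline of the argument

Each step decreases the KL divergence to $\pi$ by some amount, and these amounts sum to at most $\log M$. Most steps therefore dissipate very little entropy.

We show that, in such a step, a particle with a very large gradient moves to a point with a much smaller one. This cannot go on for long, so at most times the gradient is moderate. A step that starts from moderate gradients and dissipates little entropy then forces the density with respect to $\pi$ to be nearly constant.

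## 2 Schrödinger-adjusted Langevin kernels

### 2.1 Exponential family form

Let $\mu,\nu$ be positive densities with finite second moments and entropies, and let $z\in L^2(\mu;\mathbb R^d)$. The *bridge with statistic $z$* is the element of $\mathcal C(\mu,\nu)$ closest in KL to $\mu(dx)\mathcal N(y;z(x),I)dy$.

Adding integrable functions of $x$ alone or $y$ alone to the log-density of the reference does not change the bridge. We may therefore add a constant vector to $z$, or replace $\mathcal N(z,I)$ by $\mathcal N(hz,hI)$. In particular, $S_h$ is the bridge with statistic

$$z_h(x)=x/h-\nabla U(x)/2,$$

which also makes sense for $h=\infty$. A change of variable $y=y_0+\Sigma^{1/2}\tilde y$ replaces $z$ by $\Sigma^{1/2}z$. It follows that $K_\infty$ is affine invariant.

The reference is equivalent to $\mu\otimes\nu$, and $\mu\otimes\nu$ has finite KL divergence from it. Under these conditions the bridge exists and is unique, and it is the only coupling of the form

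$$S(dx,dy)=\exp\{z(x)\cdot y-a(x)-\Lambda(y)\}\,\mu(dx)\nu(dy)\tag{1}$$

with real-valued measurable $a,\Lambda$ (Rüschendorf and Thomsen, 1993; Nutz, 2022, Theorem 2.1).

We take the version $\Lambda(y)=\log\int e^{z(x)\cdot y-a(x)}\mu(dx)$. It is convex and finite almost everywhere, hence finite and smooth everywhere. Let $K(x,dy)$ and $L_y(dx)$ be the forward and backward kernels of $S$. Then

$$K(x,dy)\propto e^{z(x)\cdot y-\Lambda(y)}\nu(dy),\qquad \nabla\Lambda(y)=L_y(z),\qquad L_y(e^{\theta\cdot z})=e^{\Lambda(y+\theta)-\Lambda(y)}.\tag{2}$$

### 2.2 Spectral gaps for smooth potentials

**Proposition 2.1.** *Let $U$ be $C^2$, with $\pi(|\nabla U|^2)<\infty$, and let $h\in(0,\infty]$. Then $\|K_h\|^2\le c/(1+c)$ in each of the following cases.*

*(a) $U$ is the sum of a strongly convex function and a bounded Lipschitz function, and $\|\nabla^2U\|/(1+|\nabla U|)$ is bounded. Here $c=C_\pi(1+1/h)^2$, with $C_\pi$ depending only on $\pi$.*

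*(b) $\alpha I\preceq\nabla^2U\preceq\beta I$ with $\alpha>0$. Here $c=\max_{\lambda\in[\alpha,\beta]}(1/h-\lambda/2)^2/(\alpha\lambda)$, which is at most $\beta/(4\alpha)$ for all $h\ge2/\sqrt{\alpha\beta}$.*

*In both cases the chain converges geometrically in total variation from every starting point.*

Part (a) covers $|x|^4$ and the double well $(|x|^2-1)^2$. Part (b) is dimension-free, and holds far beyond the stability limit $h<4/\beta$ of ULA. The use of covariance inequalities for the kernels in (2) follows Chewi and Pooladian (2023).

### 2.3 Example: linear quadratic Gaussian

For a Gaussian target, the problem splits along the eigenvectors of the covariance. In a direction of variance $\sigma^2$, (1) is a bivariate normal law whose correlation $\varrho\in(-1,1)$ solves

$$\frac{\varrho}{1-\varrho^2}=\frac{\sigma^2}{h}-\frac12 .$$

For small $h$ we have $1-\varrho\sim h/(2\sigma^2)$, so Theorem 1.1 must depend on $\sigma^2/h$. As $h\to\infty$, the ULA coefficient $1-h/(2\sigma^2)$ diverges, whereas $\varrho$ decreases to $1-\sqrt2\approx-0.41$.

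### 2.4 Example: steep walls

The next two families live on $\mathbb R$, and their variances stay between positive constants.

**Proposition 2.2.** *(a) If $\pi(x)\propto e^{-\max(x,-Rx)}$, then $\|K_\infty\|\to1$ as $R\to\infty$.*

*(b) Let $\pi(x)\propto e^{-R(|x|-1)_+}$ with $R\ge1$, and let $K$ be the bridge kernel from $\pi$ to itself with statistic $-bU'$, where $b>0$. The set $A=\{|x|>1\}$ has mass $1/(R+1)$. If $\rho$ is $\pi$ conditioned on $A$, then $\rho K^n(A)\ge1-4n/b$.*

Part (a) rules out a proof of Theorem 1.1 by a uniform one-step $L^2$ contraction. In part (b), $\rho$ is $M$-warm with $M=R+1$. Taking $b=R^p$ with $p>0$ gives the statistic $-|U'|^pU'$, and mixing then takes at least order $M^p$ steps. Among powers of the score, the Langevin drift is thus the largest for which Theorem 1.1 can hold.

## 3 Sequential Schrödinger bridges between log-concave marginals

### 3.1 A general mixing bound

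Our argument uses only the growth of the statistic, and allows the marginals to change with time.

**Theorem 3.1.** *For $t\in[0:n]$, let $\pi_t=e^{-U_t}$ be isotropic, with $U_t:\mathbb R^d\to\mathbb R$ convex. Let $K_t$ be the bridge kernel from $\pi_{t-1}$ to $\pi_t$ with statistic $z_t\in L^2(\pi_{t-1})$. Suppose that, for some $b\ge1$ and almost every $x$,*

$$|z_t(x)|\le b\,\{1+|x|+|\nabla U_{t-1}(x)|\}.$$

*If $\rho_0$ is $M$-warm for $\pi_0$, $\varepsilon\in(0,1/4]$ and $n\ge Cb^4d^{11}\log^{12}(M/\varepsilon)$, then $\|\rho_0K_1\cdots K_n-\pi_n\|_{\rm TV}\le\varepsilon$.*

To obtain Theorem 1.1, let $\Sigma$ be the covariance of $\pi$ and put $\pi$ in isotropic position, with potential $\tilde U$. Up to a constant vector, the statistic becomes $\Sigma\tilde x/h-\nabla\tilde U(\tilde x)/2$. We can therefore take $b=1+\sigma^2/h$.

### 3.2 Entropy dissipation

Fix $m\ge1$ and an $e^m$-warm $\rho_0$. Let $(X_t)$ be the chain, with laws $\rho_t\le e^m\pi_t$, and put

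$$D_t=\mathrm{KL}(\rho_{t-1}|\pi_{t-1})-\mathrm{KL}(\rho_t|\pi_t).$$

Then $D_t\ge0$ and $\sum_tD_t\le m$. With a universal constant $C_0$ chosen in Section A.3, set

$$\Gamma=C_0bd^{3/2},\qquad \ell=4m\sqrt d,\qquad \delta=1/32,\qquad H=32\ell\Gamma/\delta^2,$$

$$J_t(x)=\Gamma+b|x|+b|\nabla U_t(x)|,\qquad p_t=\mathbb P\{J_t(X_t)>H\}.$$

The first lemma says that large gradients are rare on average over time.

**Lemma 3.2.** $\displaystyle\frac1n\sum_{t=0}^{n-1}p_t\le\delta+\frac{2(m+1)}n+15(\ell b)^{1/2}\Big(\frac mn\Big)^{1/4}.$

The second says that, away from large gradients, small dissipation implies equilibrium.

**Lemma 3.3.** $\|\rho_t-\pi_t\|_{\rm TV}\le p_{t-1}+3\delta+C\Gamma^2\ell^5\big(\sqrt{D_t}+D_t\big).$

### 3.3 Annealing and the accumulation of errors

Consider the geometric path $\pi_t(x)\propto\exp\{-|x|^2/(2\sigma^2)-\lambda_t\Phi(x)\}$, with $\Phi$ convex and $\nabla\Phi\in L^2(\pi_t)$ for all $t$. The SSB sampler uses the statistic $x/h-\nabla U_t(x)/2$. With $\kappa_t=\lambda_t/\lambda_{t-1}$, this equals

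$$\Big(\frac1h+\frac{\kappa_t-1}{2\sigma^2}\Big)x-\frac{\kappa_t}2\nabla U_{t-1}(x).$$

The covariances satisfy $\Sigma_t\preceq\sigma^2I$ by the Brascamp–Lieb inequality. Suppose that $\lambda_0>0$, $1\le\kappa_t\le2$ and $\Sigma_t\preceq4\Sigma_{t-1}$. After making each $\pi_t$ isotropic, Theorem 3.1 applies with $b=2+\sigma^2/h$.

Bernton et al. (2019, Section 3.1) note that errors in the learned policies may accumulate over time. If the error of each log-policy has oscillation at most $\zeta$, the learned kernels satisfy $e^{-\zeta}K_t\le\hat K_t\le e^\zeta K_t$. The trivial bound on the final error is then $T\zeta$. At a fixed step size, the factor $T$ can be replaced by a power of its logarithm.

**Proposition 3.4.** *Let $K_1,\dots,K_T$ be as in Theorem 3.1, and suppose that $e^{-\zeta}K_t\le\hat K_t\le e^\zeta K_t$ with $\zeta\in(0,1)$. Then*

$$\|\pi_0\hat K_1\cdots\hat K_T-\pi_T\|_{\rm TV}\le C\,\zeta\,b^4d^{11}\log^{12}(6T/\zeta).$$

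## 4 Connections with other problems

### 4.1 Metropolis adjustment

The Metropolis–Hastings rule is an $L^1$ projection onto reversible kernels (Billera and Diaconis, 2001), while $K_h$ is a KL projection onto invariant kernels. The two behave very differently on the class of Theorem 1.1.

Take $\pi(x)\propto e^{-x^4}$, fix $h$, and let $x\in[R,R+1]$ with $R$ large. A proposal lands in $[-hR^3,hR^3]$ with probability at most $e^{-hR^6/8}$. The probability of an accepted move outside this interval is at most $Ch^{-1/2}\pi(|y|>hR^3)/\pi(x)$, which is smaller still. The restriction of $\pi$ to $[R,R+1]$ is $M$-warm with $\log M\sim R^4$. MALA therefore needs at least $\exp\{c_h(\log M)^{3/2}\}$ steps from this start, for some $c_h>0$.

### 4.2 Sampling without smoothness

Polynomial mixing for all log-concave targets is known for hit-and-run, with much smaller exponents (Lovász and Vempala, 2006). Rates independent of the target are known for the Newton–Langevin diffusion, which uses the Hessian (Chewi et al., 2020). The reference kernel here uses only the gradient and may be transient. Its adaptation to the local geometry comes entirely from the marginal constraints.

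## 5 Discussion

For log-concave targets, the Schrödinger correction removes the step-size restriction of the Langevin algorithm, and does so uniformly over the class. These results concern exact bridges and their uniformly small perturbations. They do not bound the cost of computing a bridge, or the variance of the importance weights used to learn it.

We have not tried to optimize the exponents. In particular, the Gaussian example suggests that the dependence on $\sigma^2/h$ should be linear, and Proposition 3.4 is not informative when $h$ is of order $1/T$. Theorem 1.1 gives a stretched-exponential rate in $n$. We prove a geometric rate only under the hypotheses of Proposition 2.1, and leave open whether one holds for every log-concave target.

## A Proofs

### A.1 Proof of Proposition 2.1

Write $U=V+\varphi$, with $V$ $\alpha$-strongly convex and $\varphi$ of oscillation $\omega$. In case (b), $\omega=0$. Since $\Lambda$ is convex, (2) defines $K_h(x,\cdot)$ for every $x$. Its covariance is at most $(e^\omega/\alpha)I$, by the Brascamp–Lieb inequality and the Holley–Stroock perturbation lemma.

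Let $f$ be bounded and $g=K_hf$. Differentiating (2) gives

$$\nabla g(x)=N(x)\operatorname{Cov}(f(Y),Y\mid x),\qquad N=I/h-\nabla^2U/2.$$

By Cauchy–Schwarz,

$$|\operatorname{Cov}(f(Y),Y\mid x)|^2\le(e^\omega/\alpha)\operatorname{Var}(f(Y)\mid x).\tag{3}$$

Since $\mathbb E\operatorname{Var}(f(Y)\mid X)=\operatorname{Var}_\pi f-\operatorname{Var}_\pi g$, it suffices to prove $\operatorname{Var}_\pi g\le c\,\mathbb E\operatorname{Var}(f(Y)\mid X)$.

In case (b), this follows from (3) and the Brascamp–Lieb inequality $\operatorname{Var}_\pi g\le\pi(\nabla g\cdot(\nabla^2U)^{-1}\nabla g)$.

In case (a), $\|N\|$ is at most a constant times $(1+1/h)(1+|\nabla U|)$. It is therefore enough to show that

$$\operatorname{Var}_\pi g\le C_\pi\,\pi\big(|\nabla g|^2/(1+|\nabla U|^2)\big).\tag{4}$$

We use the method of Bakry et al. (2008). Put $v=\nabla U/(1+|\nabla U|^2)$. At infinity $|\nabla U|\to\infty$, so $v\cdot\nabla U\to1$ and $\operatorname{div}v\to0$. Hence $v\cdot\nabla U-\operatorname{div}v\ge\frac12-c'\mathbf 1_B$ for some ball $B$ and constant $c'$. Integration by parts gives

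$$\tfrac12\pi(g^2)-c'\pi(g^2\mathbf 1_B)\le2\pi(g\,v\cdot\nabla g)\le\tfrac14\pi(g^2)+4\pi(|v|^2|\nabla g|^2).$$

Subtract from $g$ its mean on $B$, and apply the Poincaré inequality on $B$. This proves (4).

Finally, $\Lambda$ is bounded below by an affine function, so the density of $K_h(x,\cdot)$ with respect to $\pi$ lies in $L^2(\pi)$. This gives geometric convergence from $x$. ∎

### A.2 Proof of Proposition 2.2

(a) Let $p=\pi(x<0)=1/(R+1)$, and take $R>2$. The statistic takes the two values $R/2$ and $-1/2$. Hence, for some $y_0$,

$$q(y):=L_y(x<0)=\big\{1+e^{-(R+1)(y-y_0)/2}\big\}^{-1}.$$

Since $\pi(q)=p$, we have $\pi(y\ge y_0)\le2p$. It follows that $y_0>0$ and $\pi(y)\le2p\,e^{|y-y_0|}$ for all $y$. Therefore

$$\mathbb E\operatorname{Var}(\mathbf 1_{X<0}\mid Y)=\pi\big(q(1-q)\big)\le2p\int e^{-(R-1)|u|/2}du=\frac{8p}{R-1}.$$

This is negligible compared with $\operatorname{Var}(\mathbf 1_{X<0})=p(1-p)$. The adjoint of $K_\infty$ thus has norm tending to one.

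(b) By uniqueness, the bridge is symmetric under $(x,y)\mapsto(-x,-y)$. The odds of $A$ under $L_y$ are therefore $c\cosh(bRy)$ for some $c>0$. Also $\pi(y)\le1/2$ for all $y$, and $S(A\times A^c)=S(A^c\times A)$.

If $c\cosh(bR)\le1$, then

$$S(A\times A^c)\le\frac12\int_{-1}^1\frac{\cosh(bRy)}{\cosh(bR)}\,dy\le\frac1{bR}.$$

Otherwise,

$$S(A^c\times A)\le\frac12\int_{|y|>1}\frac{\cosh(bR)}{\cosh(bRy)}\,dy\le\frac2{bR}.$$

The chain stays $(R+1)$-warm, so its probability of leaving $A$ at any given step is at most $2(R+1)/(bR)\le4/b$. ∎

### A.3 Preliminary estimates

We use four published facts. In the first two, $\pi$ is isotropic and log-concave. We put $r=1/9$ and $B_r=\{|y|\le r\}$.

**(F1)** Every closed half-space meeting $B_r$ has $\pi$-measure at least $1/e-r>1/4$. This holds because half-spaces through the mean have measure at least $1/e$, and one-dimensional marginal densities are at most one (Lovász and Vempala, 2007, Section 5).

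**(F2)** $\pi(|y|>s\sqrt d)\le e^{1-s}$ for $s\ge0$ (same source).

**(F3)** If $\mu$ is log-concave and $g$ is locally Lipschitz with $\mu(|\nabla g|)<\infty$, then $g$ is integrable and $\mu(|g-\mu(g)|)\le C\mu(|y|^2)^{1/2}\mu(|\nabla g|)$ (Kannan et al., 1995; Bobkov, 1999).

**(F4)** For probability measures $\mu,\nu$ and $\phi\ge0$, with $k=\mathrm{KL}(\mu|\nu)$, we have $\int\phi\,d|\mu-\nu|\le\{3/2+\log\nu(e^{2\phi})\}(\sqrt k+k/2)$ (Bolley and Villani, 2005, Theorem 2.1).

By (F1) and a supporting hyperplane, every convex function $\phi$ satisfies

$$\pi\{\phi\ge\phi(y_0)\}\ge1/4\qquad\text{for }y_0\in B_r.\tag{5}$$

We also use that a log-concave density $e^{-\phi}$, with $\phi$ finite, satisfies $\int(y-y_0)\cdot\nabla\phi\,e^{-\phi}=d$ for every $y_0$. The integrand $(y-y_0)\cdot\nabla\phi$ is bounded below, so this follows from integration by parts with a cutoff.

Fix $t$, and drop it from $\pi_t$, $U_t$, $z_t$ and $\Lambda_t$.

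*The potential $U$.* Taking $y_0$ to be a minimizer of $U$ and using convexity gives $\pi(U-\min U)\le d$. By (5) and Markov's inequality, $U\le\min U+4d$ on $B_r$. Now apply $\nabla U(y)\cdot(y_0-y)\le U(y_0)-U(y)$ with $y_0=r\nabla U(y)/|\nabla U(y)|$. This yields

$$r|\nabla U(y)|\le y\cdot\nabla U(y)+4d,\qquad\text{hence}\qquad\pi(|\nabla U|)\le45d.\tag{6}$$

*The potential $\Lambda$.* By (2), and (6) at time $t-1$,

$$\pi(|\nabla\Lambda|)\le\pi_{t-1}(|z|)\le47bd.$$

Put $\bar\Lambda=\pi(\Lambda)$ and $\Gamma_0=bd^{3/2}$. Then (F3) gives $\pi(|\Lambda-\bar\Lambda|)\le C\Gamma_0$, and (5) gives $\Lambda\le\bar\Lambda+C\Gamma_0$ on $B_r$.

By Markov's inequality, some $y$ satisfies $\Lambda(y)\ge\bar\Lambda-C\Gamma_0$, $|\nabla\Lambda(y)|\le Cbd$ and $|y|\le C\sqrt d$. Hence

$$\Lambda(0)\ge\Lambda(y)-y\cdot\nabla\Lambda(y)\ge\bar\Lambda-C\Gamma_0.$$

It follows that $r|\nabla\Lambda(0)|\le\sup_{B_r}\Lambda-\Lambda(0)\le C\Gamma_0$.

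Replace $z$ by $z-\nabla\Lambda(0)$, and $\Lambda(y)$ by $\Lambda(y)-\Lambda(0)-\nabla\Lambda(0)\cdot y$. This leaves the bridge unchanged. If $C_0\ge54$ is large enough, we then have

$$\Lambda\ge\Lambda(0)=0,\qquad \pi(\Lambda)\le\Gamma,\qquad\sup_{B_r}\Lambda\le\Gamma,\qquad|z|\le J_{t-1},\qquad\pi_t(J_t)\le2\Gamma.\tag{7}$$

*The chain.* By (F2), $\rho_t(|y|>s\sqrt d)\le e^{m+1-s}$. Therefore

$$\mathbb E(1+|X_t|)\le\ell,\tag{8}$$

and the same bound holds under $\pi_t$.

Write $\rho_t=f_t\pi_t$, so that $f_t(y)=L_y(f_{t-1})$. The law of $X_{t-1}$ given $X_t=y$ is $L_y^\rho=f_{t-1}L_y/f_t(y)$. The chain rule for KL, and differentiation of (1), give

$$D_t=\int\mathrm{KL}(L^\rho_y|L_y)\,\rho_t(dy),\qquad\nabla f_t(y)=f_t(y)\{L_y^\rho(z)-L_y(z)\}.\tag{9}$$

### A.4 Proof of Lemma 3.2

Write $(X,Y)=(X_{t-1},X_t)$, and define

$$s(x,y)=H+(z(x)\cdot y)_+,\qquad\bar s(y)=\int s(x,y)L_y(dx).$$

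*Step 1: integration by parts.* The vector field $y\mapsto y/s(x,y)$ has divergence at most $d/H$. The density of $K_t(x,\cdot)$ is log-concave, with potential $U+\Lambda-z(x)\cdot y$ up to a constant. Integrating by parts under this density, and then averaging over $X$, gives

$$\mathbb E\frac{Y\cdot\nabla U(Y)}{s(X,Y)}\le\frac dH+\mathbb E\frac{z(X)\cdot Y-Y\cdot\nabla\Lambda(Y)}{s(X,Y)}.\tag{10}$$

All terms are integrable, because $y\cdot\nabla U\ge-4d$, $y\cdot\nabla\Lambda\ge0$ and the chain is warm.

*Step 2: comparison with the stationary backward kernel.* By (2) and (7),

$$L_y\big((z\cdot y)_-\big)\le L_y(e^{-z\cdot y})=e^{-\Lambda(y)}\le1.$$

Thus $y\cdot\nabla\Lambda(y)=L_y(z\cdot y)\ge\bar s(y)-H-1$. Since $z\cdot y\le s-H$, the last fraction in (10) is at most $\chi+1/H$, where

$$\chi(x,y)=\max\{1-\bar s(y)/s(x,y),\,-1\}.$$

We have $|\chi|\le1$. We also have $\chi\le s/\bar s-1$, so that $L_y(\chi(\cdot,y))\le0$. Pinsker's inequality and (9) now give

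$$\mathbb E\chi(X,Y)\le\int(L^\rho_y-L_y)\big(\chi(\cdot,y)\big)\,\rho_t(dy)\le\sqrt{2D_t}.$$

Combining this with (6) and (10),

$$\mathbb E\frac{|\nabla U(Y)|}{s(X,Y)}\le9\Big(\sqrt{2D_t}+\frac{5d+1}H\Big)\le13\sqrt{D_t}+\frac{54d}H.\tag{11}$$

*Step 3: a drift inequality.* Put $W_t=H+J_t$. By (7), $s(X,Y)\le(1+|Y|)W_{t-1}(X)$. Using (11) and $\Gamma\ge54bd$,

$$\mathbb E\frac{J_t(Y)}{(1+|Y|)W_{t-1}(X)}\le13b\sqrt{D_t}+\frac{2\Gamma}H.$$

By Cauchy–Schwarz, (8) and the choice of $H$,

$$\mathbb E\sqrt{J_t(Y)/W_{t-1}(X)}\le(13\ell b)^{1/2}D_t^{1/4}+\delta/4.$$

For $c>0$ and $u\ge0$,

$$\log(c+u)\le2(\sqrt{c+u}-1)\le c-1+2\sqrt u.$$

Apply this with $c=H/W_{t-1}(X)$ and $u=J_t(Y)/W_{t-1}(X)$. Then $c+u=W_t(Y)/W_{t-1}(X)$. Moreover $c\le1$ always, and $c\le1/2$ when $J_{t-1}(X)>H$. Writing $V_t=\mathbb E\log\{W_t(X_t)/H\}$, we obtain

$$p_{t-1}\le2(V_{t-1}-V_t)+15(\ell b)^{1/2}D_t^{1/4}+\delta.$$

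Here $V_n\ge0$, and $V_0\le\log(1+2e^m\Gamma/H)\le m+1$ by Jensen's inequality. Sum over $t$, and use $\sum_tD_t\le m$ together with the concavity of $u\mapsto u^{1/4}$. ∎

### A.5 Proof of Lemma 3.3

Keep the notation above, and put

$$R_0=\ell/\delta,\qquad R=2H\ell/\delta,\qquad\eta=\delta/(2HR_0),$$

$$\mathsf A=\{y:|y|\le R_0,\ \Lambda(y)\le R\},\qquad\mathsf B=(1-\eta)\mathsf A.$$

Both sets are compact and convex, and $\mathsf A\supset B_r$ by (7).

*Step 1: the set $\mathsf B$ carries most of the mass.* Let $G=\{J_{t-1}\le H\}$, and write $K_x=K_t(x,\cdot)$. For $x\in G$ we have $|z(x)|\le H$. By convexity, integration by parts and (6),

$$K_x(\Lambda)\le K_x(y\cdot\nabla\Lambda)=d+z(x)\cdot K_x(y)-K_x(y\cdot\nabla U)\le5d+HK_x(|y|).$$

Thus $\mathbb E[\Lambda(Y)\mathbf 1_G(X)]\le2H\ell$. Markov's inequality and (8) give $\mathbb P(X\in G,\,Y\notin\mathsf A)\le2\delta$.

Next we shrink towards the origin, a standard device for convex bodies. By convexity,

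$$\Lambda((1-\eta)y)\le\Lambda(y),\qquad U((1-\eta)y)\le U(y)+4\eta d.$$

For $x\in G$, a change of variables therefore gives

$$K_x(\mathsf B)\ge(1-\eta)^de^{-\eta(HR_0+4d)}K_x(\mathsf A)\ge K_x(\mathsf A)-\delta.$$

It follows that $\rho_t(\mathsf B^c)\le p_{t-1}+3\delta$. In the same way, (7) and (8) give $\pi_t(\mathsf A^c)\le2\delta$, and shrinking gives $\pi_t(\mathsf B^c)\le3\delta$.

*Step 2: the density is nearly constant on $\mathsf B$.* Let $y\in\mathsf B$ and $|\theta|=1$. The points $y\pm\eta r\theta$ are convex combinations of a point of $\mathsf A$ and a point of $B_r$, so they lie in $\mathsf A$. By (2) and (7),

$$L_y(e^{\eta r|\theta\cdot z|})\le2e^R\le e^{2R}.$$

Let $\phi=\eta r|\theta\cdot z|/(4R)$. Jensen's inequality gives $L_y(e^{2\phi})\le e$. Apply (F4), and take the supremum over $\theta$. With $k_y=\mathrm{KL}(L_y^\rho|L_y)$, this gives

$$|L_y^\rho(z)-L_y(z)|\le C(R/\eta)\big(\sqrt{k_y}+k_y\big).$$

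By (9) and Jensen's inequality,

$$\int_{\mathsf B}|\nabla f_t|\,d\pi_t\le C(R/\eta)\big(\sqrt{D_t}+D_t\big).$$

Now apply (F3) to $\pi_t$ conditioned on $\mathsf B$. With $\bar f=\rho_t(\mathsf B)/\pi_t(\mathsf B)$, and since $R_0R/\eta\le C\Gamma^2\ell^5$,

$$\int_{\mathsf B}|f_t-\bar f|\,d\pi_t\le C\Gamma^2\ell^5\big(\sqrt{D_t}+D_t\big).$$

Finally,

$$2\|\rho_t-\pi_t\|_{\rm TV}\le\int_{\mathsf B}|f_t-\bar f|\,d\pi_t+2\max\{\rho_t(\mathsf B^c),\pi_t(\mathsf B^c)\}.$$

The lemma follows from Step 1. ∎

### A.6 Proof of Theorem 3.1

The distance $\Delta_t=\|\rho_t-\pi_t\|_{\rm TV}$ is non-increasing in $t$. Averaging Lemma 3.3 over $t\in[1:n]$ and using Lemma 3.2,

$$\Delta_n\le4\delta+\frac{2(m+1)}n+15(\ell b)^{1/2}\Big(\frac mn\Big)^{1/4}+C\Gamma^2\ell^5\Big(\sqrt{\frac mn}+\frac mn\Big).$$

We have $4\delta=1/8$ and $\Gamma^4\ell^{10}m\le Cb^4d^{11}m^{11}$. Hence any $e^m$-warm law is brought within $1/4$ of the current marginal in

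$$n_1=\lceil Cb^4d^{11}m^{11}\rceil$$

steps. This holds from any starting time.

Take $m=\log(M/\varepsilon)\ge1$. If $\Delta_t>\varepsilon$, write $\rho_t-\pi_t=\Delta_t(\mu_+-\mu_-)$ with mutually singular probability measures $\mu_\pm$. Both are $(M/\varepsilon)$-warm for $\pi_t$. After $n_1$ further steps they are within $1/2$ of each other, so $\Delta_{t+n_1}\le\Delta_t/2$. Therefore $\lceil\log_2(1/\varepsilon)\rceil\le3m$ such blocks suffice. ∎

### A.7 Proof of Proposition 3.4

Let $n\ge4$ be the number of steps given by Theorem 3.1 for $M=6$ and $\varepsilon=\zeta/T$. We prove the bound $3n\zeta$. Each step satisfies $\|\hat K_t(x,\cdot)-K_t(x,\cdot)\|_{\rm TV}\le\zeta$. We may thus assume $T\ge n$ and $3n\zeta\le1$, which also ensures $\varepsilon\le1/4$.

Let $\hat\rho_t=\pi_0\hat K_1\cdots\hat K_t$. Starting from $\mu_0=\pi_0$, define the sub-probability measures

$$\mu_{j+1}=\min\{\mu_j\hat K_{jn+1}\cdots\hat K_{(j+1)n},\ e\,\pi_{(j+1)n}\}.$$

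Then $\mu_j\le\hat\rho_{jn}$ and $\mu_j\le e\,\pi_{jn}$. While $\mu_j$ has mass at least $1/2$, its normalization $\nu_j$ is $6$-warm. Moreover,

$$\mu_j\hat K_{jn+1}\cdots\hat K_{(j+1)n}\le e\,\nu_jK_{jn+1}\cdots K_{(j+1)n}.$$

By Theorem 3.1, the minimum removes mass at most $e\varepsilon$. By induction, every $\mu_j$ has mass at least $1-e\zeta\ge1/2$.

Choose $j$ with $n\le T-jn<2n$. Replacing $\hat\rho_{jn}$ by $\nu_j$ costs at most $e\zeta$ in total variation. Replacing the remaining learned kernels by the exact ones costs at most $2n\zeta$. Theorem 3.1 bounds what is left by $\varepsilon$. The total is at most $(2n+4)\zeta\le3n\zeta$. ∎
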